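\documentclass[a4paper, 10pt]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cKi}{\mathcal{K}_\infty}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rnn}{\mathbb{R}_{\geq 0}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Sharp limits on the decay achievable by stage costs derived from exponential controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controllability estimate for a discrete-time system can be turned into a stage cost, built from a state measure and an input measure, whose infinite horizon value is bounded. We determine how much of an exponential estimate $C\lambda^n$, $C>1$, the optimal trajectories from the unit ball inherit when the best such cost meets the worst system. If $C\lambda<1$, every rate $\lambda^{1-\eps}$ is achievable with overshoot $\lambda^{-2}$. If $C\lambda\geq1$, the necessary overshoot diverges as $\eps\to0$, and we find the exact asymptotics of its logarithm. For $C\lambda>1$ and bounded growth per step, the overshoot is exponential in $1/\eps$, and the best uniform decay is $\lambda^{n-A\sqrt n}$ with an explicit critical value of $A$. The upper bounds come from staircase costs, which strictly outperform power costs. For given parameters, one continuous system on $\R^3$ yields the lower bounds for all these costs at once, even when monotone interaction terms are added.
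\end{abstract}

\section{INTRODUCTION} \label{sec.intro}
When optimal control is used for stabilization, the designer is free to pick the stage cost, and what is known about the system is often only a controllability estimate such as $\sigma(x_n)\leq C\lambda^n\sigma(x_0)$ for a state measure $\sigma$. Extending \cite[Section~4.1]{GP17}, Fiedler and Trimpe \cite{FT22} derive from such estimates a large family of stage costs $q(\sigma(x))+r(\rho(u))$, possibly with interaction terms, that have a uniformly bounded value function. Their converse theorem leads from such a bound back to asymptotic controllability. Qualitatively, nothing is lost on this round trip. We ask how far the equivalence can be made quantitative: can the freedom in the stage cost be used to make the \emph{optimal} trajectories decay as fast as the trajectories one started from?

The standard estimate says that a value function with $V\leq\bar\gamma\,q(\sigma)$ contracts by the factor $1-1/\bar\gamma$ along optimal trajectories, cf. \cite{TMT06,GR08,PBND17}. With $q(s)=s^\nu$, small $\nu$ and no input cost, it gives
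\begin{equation} \label{eq.intro}
\sigma(x_n)\leq M\lambda^{(1-\eps)n}\sigma(x_0)
\end{equation}
with $\ln M\sim(\ln C)\,\eps^{-1}\ln(1/\eps)$. For model predictive control with a given cost, tight worst-case results are available \cite{G09,GPSW10}. It is also known that quadratic costs can fail there \cite{MW17} and that tailored costs can help \cite{CGW20}. For linear systems, the least overshoot achievable by linear feedback grows only polynomially as the rate approaches its limit \cite{QW26}. We know of no earlier bound on the decay of optimal trajectories that is sharp over all $q,r\in\cKi$.

We provide such bounds. Let $L$ bound the growth of $\sigma$ in one step, where $L>1$, $L\geq C\lambda$, and $L=\infty$ is allowed. Let $\lambda^{-h_\ast(\eps)}$ be the infimum of the $M$ in \eqref{eq.intro} that a choice of $q,r\in\cKi$ can guarantee for $\sigma(x_0)\leq1$. As $\eps\to0$, $h_\ast(\eps)$ behaves as follows, with explicit constants $\kappa$ and $\theta_\ast$.
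\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & $L<\infty$ & $L=\infty$\\ \hline
$C\lambda<1$ & $\leq2$ & $\leq2$\\
$C\lambda=1$ & $\sim\kappa/(\eps\ln(1/\eps))$ & $\sim1/\eps$\\
$C\lambda>1$ & $\sim\kappa/(\theta_\ast\eps)$ & $\sim\ln(1/\eps)/(\theta_\ast\eps)$
\end{tabular}
\end{center}
In each of the six cases, power costs are asymptotically strictly worse. For $C\lambda>1$ and $L<\infty$ we also show that a bound $O(\lambda^{n-A\sqrt n})$ on the unit ball is achievable if $A>\sqrt{8\kappa/\theta_\ast}$ and not if $A<\sqrt{8\kappa/\theta_\ast}$. The upper bounds use only the controllability data. The lower bounds hold for one fixed system, so they persist when the cost is tuned with full knowledge of the dynamics. They concern time-invariant costs that see the state through $\sigma$, and Remark~\ref{rem.scope} shows that neither restriction can be dropped.

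\textbf{Outline} Section~\ref{sec.prelim} fixes notation and records a counting lemma. Section~\ref{sec.class} defines the class of systems and the decay estimates under study. The stage costs are constructed in Section~\ref{sec.upper}, and Section~\ref{sec.lower} shows that they are asymptotically optimal. Open questions are collected in Section~\ref{sec.conclusion}.

\section{PRELIMINARIES} \label{sec.prelim}
We use the framework of \cite{FT22}. A system consists of nonempty sets $X,U$, dynamics $x_+=f(x,u)$, a state measure $\sigma:X\to\Rnn$ and an input measure $\rho:U\to\Rnn$. For a stage cost $\ell:X\times U\to\Rnn$, let
\begin{equation*}
V(x_0)=\inf_{(u_n)}\sum_{n\geq0}\ell(x_n,u_n),\qquad x_{n+1}=f(x_n,u_n).
\end{equation*}
A trajectory is \emph{optimal} if its cost is finite and attains the infimum. Tails of optimal trajectories are optimal. We write $\cKi$ for the set of increasing homeomorphisms of $\Rnn$. The system is \emph{uniformly cost controllable} (\textbf{UCC}) with respect to $\ell$ if there is $\bar\alpha\in\cKi$ such that every $x$ has an input sequence of cost at most $\bar\alpha(\sigma(x))$.

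Both the upper and the lower bounds rest on the following instance of the complementary sequences of Lambek and Moser \cite{LM54}.

\begin{lemma} \label{lem.count}
Let $a\in[0,1)$, let $(\tau_k)_{k\geq n}$ be unbounded with increments in $(0,1]$, and put $\delta_k=k-\tau_k$. Define, with $\min\emptyset=\infty$,
\begin{align*}
k_i&=\min\{k\mid\tau_k\geq\tau_n-a+i\},&&i\geq1,\\
n_j&=\min\{k\mid\delta_k>\delta_n+a+j\},&&j\geq0.
\end{align*}
Then the $k_i$ and the finite $n_j$ together enumerate the integers larger than $n$, each exactly once.
\end{lemma}
\begin{proof}
Both $(\tau_k)$ and $(\delta_k)$ are nondecreasing. For $k\geq n$, the number of $i$ with $k_i\leq k$ is thus $\lfloor\tau_k-\tau_n+a\rfloor$, and the number of $j$ with $n_j\leq k$ is $\lceil\delta_k-\delta_n-a\rceil$. The two arguments add up to the integer $k-n$, hence so do the two counts.
\end{proof}

\section{EXPONENTIAL CONTROLLABILITY AND DECAY ESTIMATES} \label{sec.class}
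Throughout, fix $\lambda\in(0,1)$, $C>1$, $L\in(1,\infty]$ with $L\geq C\lambda$, and $\eta,\gamma\in\cKi$.

\begin{definition}
The class $\cS$ consists of all systems with the following two properties.
\begin{enumerate}
\item Every $x_0\in X$ has an input sequence with
\begin{align}
&\sigma(x_n)\leq C\lambda^n\sigma(x_0)\quad\forall n\geq0,\label{eq.ctrl}\\
&\textstyle\sum_{n\geq0}\eta(\rho(u_n))\leq\gamma(\sigma(x_0)).\label{eq.energy}
\end{align}
\item If $L<\infty$, then $\sigma(f(x,u))\leq L\sigma(x)$ for all $x,u$.
\end{enumerate}
A \emph{design} is a pair $q,r\in\cKi$ such that every system in $\cS$ is UCC with respect to $\ell=q(\sigma)+r(\rho)$.
\end{definition}

Property 1) is asymptotic controllability with bounded generalized energy \cite[Definition~1]{FT22}, with an exponential estimate. The assumption $L\geq C\lambda$ means that property 2) does not already improve \eqref{eq.ctrl} at $n=1$.

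For $\eps\in(0,1)$, always with $v=1-\eps$, we study the estimates
\begin{align}
\sigma(x_n)&\leq\lambda^{vn-h}\sigma(x_0)&&\forall n\geq0,\label{eq.rate}\\
\sigma(x_n)&\leq\lambda^{n-A\sqrt n-h}&&\forall n\geq0.\label{eq.lag}
\end{align}

\begin{definition}
A design \emph{guarantees} an estimate if it holds for every optimal trajectory with $\sigma(x_0)\leq1$ of every system in $\cS$. The infimum of all $h$ for which some design guarantees \eqref{eq.rate} is denoted by $h_\ast(\eps)$.
\end{definition}

We work on a logarithmic scale. The \emph{level} of a state $x$ is the $t\in\R\cup\{\infty\}$ with $\sigma(x)=\lambda^t$. Write
\begin{equation*}
C=\lambda^{-c},\quad L=\lambda^{-b},\quad m=\lfloor c\rfloor,\quad a=c-m,
\end{equation*}
so that $C\lambda=1$ corresponds to $c=1$. To $q\in\cKi$ we associate
\begin{equation*}
Q(t)=q(\lambda^t),\qquad E(t)=\sum_{j\geq1}Q(t-c+j).
\end{equation*}
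The functions $Q$ arising in this way are exactly the decreasing homeomorphisms $\R\to(0,\infty)$, and we set $Q(\infty)=0$. The value $E(t)$ bounds the state cost of \eqref{eq.ctrl} from time $1$ on. If $E$ is finite at one point, then by monotonicity it is finite everywhere, and it is again a decreasing homeomorphism $\R\to(0,\infty)$.

It remains to introduce the constants. The function
\begin{equation*}
g(\theta)=\sum_{j\geq0}e^{-\theta(a+j)}=\frac{e^{-a\theta}}{1-e^{-\theta}},\qquad\theta>0,
\end{equation*}
decreases strictly from $\infty$ to $0$ if $a>0$, and to $1$ if $a=0$. For $c>1$ there is therefore a unique $\theta_\ast>0$ with
\begin{equation} \label{eq.theta}
g(\theta_\ast)=m.
\end{equation}
For $L<\infty$ let $\kappa=(1+1/b)\ln(1+b)$. Finally, put
\begin{equation*}
p_\eps=\begin{cases}\theta_\ast\eps,&c>1,\\ \eps\ln\frac1\eps,&c=1,\end{cases}
\qquad
K_\eps=\begin{cases}\kappa,&L<\infty,\\ \ln\frac1\eps,&L=\infty,\end{cases}
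\end{equation*}
and $A_\ast=\sqrt{8\kappa/\theta_\ast}$ if $c>1$ and $L<\infty$.

\begin{remark} \label{rem.theta}
If $Y$ is exponentially distributed with mean $1/\theta$, then $g(\theta)=\mathbb{E}\lceil Y-a\rceil>1/\theta-a$. Hence $1/\theta_\ast<c$. Moreover, $\theta_\ast$ is continuous in $c>1$. This includes the integers, because the pairs $(m,0)$ and $(m-1,1)$ in place of $(m,a)$ give the same equation \eqref{eq.theta}.
\end{remark}

\section{DERIVING STAGE COSTS FROM A TARGET DECAY} \label{sec.upper}
We prescribe a target level $\tau_k=k-\delta_k$ for time $k$, where $\delta_k$ is the tolerated delay relative to $\lambda^k$. The state cost is then made almost constant between consecutive target levels.

\begin{proposition} \label{prop.design}
Let $\eps\in(0,1)$ and $\theta>0$ satisfy
\begin{equation} \label{eq.cond}
m\,e^{\theta\eps c/v}<g(\theta).
\end{equation}
Let $(\delta_k)_{k\in\Z}$ have $\delta_0=0$ and increments in $(0,\eps]$. Put
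\begin{equation*}
\tau_k=k-\delta_k,\quad Z_k=e^{-\theta\delta_k},\quad B_k=\textstyle\sum_{i\geq k}Z_i,
\end{equation*}
and assume $B_0<\infty$. Define $P(t)=Z_k$ for $t\in(\tau_{k-1},\tau_k]$ and $P(\infty)=0$. Then there is a design such that, for every system in $\cS$ and every $k\geq0$, the levels $t_n$ of every optimal trajectory with $t_0\geq\tau_k$ satisfy
\begin{equation} \label{eq.budget}
\sum_{i\geq n}P(t_i)\leq B_{k+n}\qquad\forall n\geq1.
\end{equation}
\end{proposition}
\begin{proof}
\textbf{Step 1} We claim that for all $n\geq0$
\begin{equation*}
\zeta_n:=B_{n+1}-\sum_{j\geq1}P(\tau_n-c+j)>0.
\end{equation*}
Apply Lemma~\ref{lem.count}. All $n_j$ are finite, since $B_0<\infty$ forces $\delta_k\to\infty$. The term with $j=m+i$, $i\geq1$, equals $Z_{k_i}$, so
\begin{equation*}
\zeta_n=\sum_{j\geq0}Z_{n_j}-\sum_{j=1}^mP(\tau_n-c+j).
\end{equation*}
From $\delta_{n_j}\leq\delta_n+a+j+\eps$, the first sum is at least $Z_ne^{-\theta\eps}g(\theta)$. Each term of the second sum is some $Z_k$ with $0\leq\tau_n-\tau_k\leq c-1$. This gives $n-k\leq(c-1)/v$ and $Z_k\leq Z_ne^{\theta\eps(c-1)/v}$. Now \eqref{eq.cond} implies $\zeta_n>0$.

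\textbf{Step 2} We construct $q$ and $r$. The set
\begin{equation*}
T=\{\tau_k\mid k\in\Z\}\cup\{\tau_n-c+j\mid n\geq0,\ j\geq1\}
\end{equation*}
is locally finite. Immediately to the right of each $\tau_k$, take a short open interval that misses $T$, and on it replace $P$ by the linear interpolation from $Z_k$ to $Z_{k+1}$. The result is a continuous nonincreasing function $Q_1\geq P$ that agrees with $P$ on $T$.

Choose a positive, continuous, nonincreasing function $\pi$ with $\pi(\tau_n-c)\leq\zeta_n/(1+e^c)$ for all $n\geq0$, and let $Q_2(t)=e^{-t}\pi(t)$. Then
\begin{equation*}
Q_2(\tau_n)+\sum_{j\geq1}Q_2(\tau_n-c+j)\leq\zeta_n\qquad\forall n\geq0.
\end{equation*}
Let $q_2,q\in\cKi$ correspond to $Q_2$ and $Q=Q_1+Q_2$. By the definition of $\zeta_n$,
\begin{equation} \label{eq.slack}
E(\tau_n)+Q_2(\tau_n)\leq B_{n+1}\qquad\forall n\geq0.
\end{equation}
Set $r=\eta\cdot(q_2\circ\gamma^{-1}\circ\eta)/\gamma(1)\in\cKi$. If $\sigma(x_0)=s$, then each term in \eqref{eq.energy} is at most $\gamma(s)$, and therefore
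\begin{equation*}
\sum_{n\geq0}r(\rho(u_n))\leq q_2(s)\gamma(s)/\gamma(1).
\end{equation*}
Since $E$ is finite, $(q,r)$ is a design. For a state $x$ of level $t\geq\tau_n$, $n\geq0$, we have $\sigma(x)\leq1$, and \eqref{eq.slack} gives
\begin{equation} \label{eq.ahead}
V(x)-Q(t)\leq E(t)+Q_2(t)\leq B_{n+1}.
\end{equation}

\textbf{Step 3} Along an optimal trajectory, $V(x_{n+1})\leq V(x_n)-Q(t_n)$. We show $V(x_n)\leq B_{k+n}$ for $n\geq1$ by induction. The case $n=1$ is \eqref{eq.ahead}. If $t_n\geq\tau_{k+n}$, then \eqref{eq.ahead} also gives the induction step. Otherwise $Q(t_n)\geq Z_{k+n}$, so $V(x_{n+1})\leq B_{k+n}-Z_{k+n}=B_{k+n+1}$. As $P\leq Q$, this proves \eqref{eq.budget}.
\end{proof}

If $L<\infty$, then $t_{n-i}\leq t_n+ib$. In that case \eqref{eq.budget} implies
\begin{equation} \label{eq.window}
\sum_{i=0}^{N-1}P(t_n+ib)\leq B_{k+n-N+1},\qquad1\leq N\leq n.
\end{equation}
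For $N=1$ this reads $P(t_n)\leq B_{k+n}$ and holds for $L=\infty$ as well. We first let the delay grow linearly.

\begin{theorem} \label{thm.upper}
\begin{enumerate}
\item If $C\lambda<1$, then for every $\eps\in(0,1)$ some design guarantees \eqref{eq.rate} with $h=2$.
\item If $C\lambda\geq1$, then $h_\ast(\eps)\leq(1+o(1))K_\eps/p_\eps$ as $\eps\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $\theta$ with \eqref{eq.cond}, apply Proposition~\ref{prop.design} with $\delta_k=\eps k$ and write $p=\theta\eps$. Then $\tau_k=vk$,
\begin{equation*}
P(t)\geq e^{-p(t/v+1)},\qquad B_k=e^{-pk}/(1-e^{-p}).
\end{equation*}
If $\sigma(x_0)=0$, then $V(x_0)=0$ and $\sigma$ vanishes along every optimal trajectory. So let $t_0\in[0,\infty)$, $n\geq1$ and $t_n<\infty$. We have to bound $H=t_0+vn-t_n$. With $k=\lfloor t_0/v\rfloor$, inequality \eqref{eq.window} gives
\begin{equation} \label{eq.H}
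e^{pH/v}\sum_{i=0}^{N-1}e^{-pib/v}\leq\frac{e^{p(N+1)}}{1-e^{-p}}.
\end{equation}
For $N=1$ and any $L$ we obtain
\begin{equation} \label{eq.H1}
H\leq2v+\frac vp\ln\frac1{1-e^{-p}}.
\end{equation}

1) Here $m=0$, so \eqref{eq.cond} holds for all $\theta$. For large $\theta$, the right side of \eqref{eq.H1} is at most $2$.

2) Fix $\xi\in(0,1)$ and take $\theta=\xi p_\eps/\eps$. Then \eqref{eq.cond} holds for small $\eps$. For $c>1$ this follows from $g(\xi\theta_\ast)>m$. For $c=1$, the condition reads $e^{\theta\eps/v}(1-e^{-\theta})<1$, and it follows from $\theta\eps/v\leq\eps^\xi=e^{-\theta}$. Thus $p=\xi p_\eps$, which tends to $0$.

If $L=\infty$, then \eqref{eq.H1} gives $H\leq(1+o(1))\ln(1/\eps)/p$. If $L<\infty$, take $N=\lceil\ln(1+b)/(bp)\rceil$. For $n<N$, the growth bound alone gives $H\leq n(1+b)\leq\kappa/p$. For $n\geq N$ we use \eqref{eq.H} together with
\begin{equation*}
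p\sum_{i=0}^{N-1}e^{-pib/v}\to\frac1{1+b},\qquad\frac{p\,e^{p(N+1)}}{1-e^{-p}}\to(1+b)^{1/b},
\end{equation*}
and find $H\leq(\kappa+o(1))/p$. The error terms depend neither on the trajectory nor on $n$. Since $\xi<1$ was arbitrary, the claim follows.
\end{proof}

A delay of order $\sqrt k$ recovers the exponential rate $\lambda$ on the unit ball, up to a subexponential factor.

\begin{theorem} \label{thm.upperlag}
Let $C\lambda>1$ and $L<\infty$. For every $A>A_\ast$, some design guarantees \eqref{eq.lag} for some $h$.
\end{theorem}
\begin{proof}
Since $\min_{D>0}(D+2\kappa/(\theta_\ast D))=A_\ast$, we can choose $\theta\in(0,\theta_\ast)$, $H>\kappa$ and $D>0$ with $D+2H/(\theta D)\leq A$. Choose $\eps$ with \eqref{eq.cond} and $k'>0$ with $D/(2\sqrt{k'})\leq\eps$. Apply Proposition~\ref{prop.design} with
\begin{equation*}
\delta_k=D\big(\sqrt{k+k'}-\sqrt{k'}\big)\quad\text{for }k\geq0
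\end{equation*}
and $\delta_k=\eps k$ for $k<0$.

Let $n\to\infty$ and write $p=\theta D/(2\sqrt n)$. Uniformly for $i=O(\sqrt n)$ we have $\theta(\delta_{n+i}-\delta_n)=pi+o(1)$ and $\tau_{n+i}=\tau_n+i+O(1)$. Comparison with an integral gives $B_n\sim Z_n/p$. Hence, uniformly for $s,i=O(\sqrt n)$,
\begin{equation*}
P(\tau_n+s)\sim Z_ne^{-ps},\qquad B_{n+i}\sim Z_ne^{-pi}/p.
\end{equation*}
Let $N=\lceil\ln(1+b)/(bp)\rceil$, which is at most $n$ for large $n$. If an optimal trajectory with $t_0\geq0$ has $t_n\leq\tau_n-H/p$, then \eqref{eq.window} with $k=0$ yields
\begin{equation*}
\frac p{Z_n}\sum_{i=0}^{N-1}P(\tau_n-H/p+ib)\leq\frac p{Z_n}B_{n-N+1}.
\end{equation*}
The left side tends to $e^H/(1+b)$ and the right side to $(1+b)^{1/b}$. Because $H>\kappa$, the inequality fails for all $n\geq n_0$, where $n_0$ is independent of the system and the trajectory. For these $n$,
\begin{equation*}
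n-t_n\leq\delta_n+H/p\leq A\sqrt n.
\end{equation*}
For $n<n_0$ we have $\sigma(x_n)\leq L^{n_0}$, which is absorbed into $h$.
\end{proof}

\section{MATCHING LOWER BOUNDS} \label{sec.lower}
We now construct a system in which the controller has essentially two options at each time. It can let the free dynamics run, or it can switch irreversibly to the motion $C\lambda^n$. The initial state encodes the free motion, and all finite motions within a growth bound occur.

\begin{example} \label{ex.system}
Let $\Gamma$ be the Cantor set and $\mu:\Gamma\to[0,1]$ a continuous surjection. The space $\Omega=\Gamma^{\mathbb N}$ is again a Cantor set, so we may identify it with a compact subset of the unit circle in $\R^2$. Let $S$ be the left shift on $\Omega$. By Tietze's theorem, followed by projection onto the unit disc, the map $\omega\mapsto\mu(\omega_0)S\omega$ extends to a continuous map $F_0$ from the circle to the closed unit disc. For $s\geq0$ and $\|\omega\|=1$ define
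\begin{equation*}
F(s\omega)=\chi(s)F_0(\omega),\qquad\chi(s)=\begin{cases}Ls,&L<\infty,\\ \sqrt s,&L=\infty.\end{cases}
\end{equation*}
The system $\Sigma$ has state $x=(y,w)\in\R^2\times\R$, input $u\in\R$ and dynamics
\begin{align*}
y_+&=\min\big\{1,\max\{0,2-|u|/\|y\|\}\big\}\,F(y),\\
w_+&=\lambda\max\big\{|w|,\,C\min\{|u|,\|y\|\}\big\},
\end{align*}
where $y_+=0$ if $y=0$. The measures are the norm $\sigma(x)=\max\{\|y\|,|w|\}$ and $\rho(u)=\eta^{-1}(\gamma(|u|/2))$. For instance, $\rho(u)=|u|$ if $\eta(s)=s^2$ and $\gamma(s)=4s^2$.

The dynamics are continuous. The inputs $2\|y_0\|,0,0,\ldots$ satisfy \eqref{eq.ctrl} and \eqref{eq.energy}, and the growth bound holds because $L\geq C\lambda$. Hence $\Sigma\in\cS$.
\end{example}

\begin{definition}
A stage cost $\ell$ for $\Sigma$ is \emph{$\sigma$-based} if there is $q\in\cKi$ with $\ell(x,u)\geq\ell(x,0)=q(\sigma(x))$ for all $x,u$.
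\end{definition}

This covers every design. It also covers a design plus any continuous interaction term that is nondecreasing in $(\sigma,\rho)$ and vanishes at $(0,0)$, such as those in \cite[Example~2]{FT22}.

For the rest of this section, $\ell$ is a $\sigma$-based cost with respect to which $\Sigma$ is UCC. From a state $(0,w)$ we have $\sigma(x_n)=\lambda^n|w|$ for all inputs, so $E$ is finite. Put $W=Q+E$ and $G(t)=\int_t^\infty Q(s)\,\mathrm ds$. By monotonicity,
\begin{equation} \label{eq.G}
G(t+1)\leq E(t)\leq W(t)\leq G(t-c-1).
\end{equation}

We call a real sequence $t_0,\ldots,t_N$ a \emph{trap} if for $0\leq n<N$ we have $\lambda^{t_{n+1}}\leq\chi(\lambda^{t_n})$ and
\begin{equation} \label{eq.trap}
\sum_{k=n+1}^NQ(t_k)<E(t_n).
\end{equation}
Describing optimal trajectories by such tail inequalities, and realizing their solutions by a system, is an idea from \cite{G09}, see also \cite[Section~3]{GPSW10}. There the stage cost is part of the construction, whereas $\Sigma$ serves for all $q$ simultaneously.

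\begin{lemma} \label{lem.trap}
Every trap is the sequence of the first $N+1$ levels of an optimal trajectory of $\Sigma$. All optimal trajectories with the same initial state satisfy $\sigma(x_k)\geq\lambda^{t_k}$ for $k\leq N$.
\end{lemma}
\begin{proof}
Choose $\omega\in\Omega$ with $\mu(\omega_k)=\lambda^{t_{k+1}}/\chi(\lambda^{t_k})$ for $k<N$ and $\mu(\omega_N)=0$. Let $x_0=(\lambda^{t_0}\omega,0)$. The zero input gives $x_k=(\lambda^{t_k}S^k\omega,0)$ for $k\leq N$ and $x_k=0$ afterwards. Its cost is $J=\sum_{k=0}^NQ(t_k)$.

Consider any input sequence. If $|u_k|\leq\|y_k\|$ for all $k<N$, then $y_0,\ldots,y_N$ are the same as for the zero input. Thus $\sigma(x_k)\geq\lambda^{t_k}$ for $k\leq N$, and the cost is at least $J$. Otherwise let $n<N$ be the first time with $|u_n|>\|y_n\|$. Then $\|y_k\|=\lambda^{t_k}$ for $k\leq n$ and $|w_{n+j}|\geq C\lambda^{t_n+j}$ for all $j\geq1$. The cost is at least $\sum_{k=0}^nQ(t_k)+E(t_n)$, which exceeds $J$ by \eqref{eq.trap}.
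\end{proof}

In particular, the bounds below cannot be avoided by selecting among several optimal inputs. We use two kinds of traps. The first kind accumulates delay whenever $Q$ decreases quickly.

\begin{lemma} \label{lem.slow}
Let $\tau_0\geq0$, define $\tau_{n+1}$ by $W(\tau_{n+1})=E(\tau_n)$, and put $\delta_n=n-\tau_n$.
\begin{enumerate}
\item The increments of $(\tau_n)$ lie in $(0,1)$, we have $E(\tau_n)=\sum_{k>n}Q(\tau_k)$, and every initial segment is a trap.
\item If $\alpha\geq0$ and $\theta>0$ satisfy $e^{-\alpha}g(\theta)=m$, then
\begin{equation} \label{eq.slow}
\inf_{N\geq1}W(\tau_N)\,e^{\alpha N+\theta\delta_N}>0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1) We have $W(t+1)<E(t)<W(t)$, where the first inequality is $Q(t+1)<Q(t+1-c)$. This locates the increments. From $W(\tau_n)-W(\tau_{n+1})=Q(\tau_n)$ we get $Q(\tau_n)\to0$, hence $\tau_n\to\infty$ and $W(\tau_n)=\sum_{k\geq n}Q(\tau_k)$. The remaining claims follow, using $\chi(s)\geq s$ on $[0,1]$.

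2) Fix $n$ and apply Lemma~\ref{lem.count}. The first $m$ terms of the series $E(\tau_n)$ are at least $Q(\tau_n)$, and the term with $j=m+i$ is at least $Q(\tau_{k_i})$. Comparing with 1), we obtain
\begin{equation} \label{eq.renewal}
mQ(\tau_n)\leq\sum_{j:\,n_j<\infty}Q(\tau_{n_j}).
\end{equation}
Let $Y_k=Q(\tau_k)e^{\alpha k+\theta\delta_k}$. Given $N\geq1$, choose $n$ to maximize $Y_k$ over $0\leq k<N$. Let $J\geq0$ be such that $n_j<N$ exactly for $j<J$. For these $j$, maximality gives
\begin{equation*}
Q(\tau_{n_j})\leq Q(\tau_n)e^{-\alpha-\theta(a+j)}.
\end{equation*}
The other finite $n_j$ are distinct and at least $N$, so they contribute at most $W(\tau_N)$ to \eqref{eq.renewal}. Since $m=\sum_{j\geq0}e^{-\alpha-\theta(a+j)}$, it follows that
\begin{align*}
W(\tau_N)&\geq Q(\tau_n)e^{-\alpha-\theta(a+J)}\\
&=Y_ne^{-\alpha(n+1)-\theta(\delta_n+a+J)}.
\end{align*}
Moreover, $\delta_n+a+J\leq\delta_N+1$. This is clear for $J=0$, and otherwise it follows from $n_{J-1}<N$. Therefore $W(\tau_N)\geq Y_0e^{-\alpha N-\theta(\delta_N+1)}$.
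\end{proof}

The second kind ends in a burst of growth, which is possible whenever $Q$ decreases slowly.

\begin{lemma} \label{lem.burst}
Let $L<\infty$, $n\geq0$, $N\geq1$, and let $(\tau_k)$ be as in Lemma~\ref{lem.slow}. If
\begin{equation} \label{eq.burst}
\tau_0,\ldots,\tau_n,\ \tau_n-b,\ldots,\tau_n-Nb
\end{equation}
is not a trap, then $G(\tau_n-(N+1)b)\geq(1+b)G(\tau_n+1)$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq.trap} at the index $n$ implies it at all earlier indices by Lemma~\ref{lem.slow}, item 1), and at all later indices because $E$ is decreasing. So it fails at $n$. With $t=\tau_n$ and \eqref{eq.G},
\begin{align*}
bG(t+1)&\leq bE(t)\leq b\sum_{k=1}^NQ(t-kb)\\
&\leq G(t-(N+1)b)-G(t+1).
\end{align*}
\end{proof}

Playing the two kinds of traps against each other gives the counterpart of Theorem~\ref{thm.upper}.

\begin{theorem} \label{thm.lower}
Let $\Sigma$ be UCC with respect to a $\sigma$-based cost $\ell$. Suppose that for some $R>0$ all optimal trajectories with $\sigma(x_0)\leq R$ satisfy \eqref{eq.rate}.
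\begin{enumerate}
\item If $C\lambda\geq1$, then $h\geq(1-o(1))K_\eps/p_\eps$.
\item If $q$ is a multiple of a power function, then for every $C>1$ we have $h\geq(1-o(1))\,cK_\eps/\eps$.
\end{enumerate}
The terms $o(1)$ refer to $\eps\to0$ and do not depend on $\ell$ or $R$.
\end{theorem}
\begin{proof}
Choose $T\geq0$ with $\lambda^T\leq R$. We have $h\geq0$, and by Lemma~\ref{lem.trap} every trap with $t_0\geq T$ satisfies
\begin{equation} \label{eq.traprate}
t_N\geq t_0+vN-h.
\end{equation}

\textbf{Step 1} We show that $G(t)=O(e^{-pt})$ as $t\to\infty$, for a number $p>0$ determined by $h$ and $\eps$.

If $L<\infty$, let $N=\lfloor h/(b+v)\rfloor+1$. For $t\geq T$, the sequence $t,t-b,\ldots,t-Nb$ violates \eqref{eq.traprate} and is not a trap. Iterating Lemma~\ref{lem.burst} with $n=0$ gives the claim with $p=\ln(1+b)/((N+1)b+1)$. Since $h\geq(b+v)(N-1)$,
\begin{equation} \label{eq.hfinite}
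h\geq(b+v)\Big(\frac{\ln(1+b)}{bp}-2-\frac1b\Big).
\end{equation}

If $L=\infty$, let $N=\lceil1/(\eps\ln(1/\eps))\rceil\geq3$. For $t\geq\max\{T,2h\}$, the pair $t,t-h$ satisfies $\lambda^{t-h}\leq\chi(\lambda^t)$ and violates \eqref{eq.traprate}. Hence $Q(t-h)\geq E(t)\geq NQ(t+N)$. The claim follows with $p=\ln N/(h+N)$, that is,
\begin{equation} \label{eq.hinfinite}
h=\frac{\ln N}p-N.
\end{equation}
Note that $\ln N\sim\ln(1/\eps)$ and $N=o(1/\eps)$.

\textbf{Step 2} Let $(\tau_n)$ be as in Lemma~\ref{lem.slow} with $\tau_0=T$. By \eqref{eq.traprate}, $\tau_n\geq vn-h$ and $\delta_n\leq\eps n+h$. Step 1 and \eqref{eq.G} give $W(\tau_n)=O(e^{-pvn})$, so \eqref{eq.slow} forces
\begin{equation*}
pv\leq\alpha+\theta\eps\quad\text{whenever }\alpha\geq0,\ e^{-\alpha}g(\theta)=m.
\end{equation*}
For $c>1$ take $\alpha=0$ and $\theta=\theta_\ast$. For $c=1$ take $\alpha=-\ln(1-\eps)$ and $\theta=\ln(1/\eps)$. In both cases $p\leq(1+o(1))p_\eps$. Inserting this into \eqref{eq.hfinite} or \eqref{eq.hinfinite} proves 1).

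\textbf{Step 3} Let $Q(t)$ be a multiple of $e^{-st}$, $s>0$. Then $p\leq s$ by Step 1. Summing the geometric series in $W(\tau_{n+1})=E(\tau_n)$ shows that $(\delta_n)$ has the constant increment
\begin{equation*}
d(s)=-\frac1s\ln\big(1-(1-e^{-cs})(1-e^{-s})\big),
\end{equation*}
so $d(s)\leq\eps$. The function $d$ is positive and continuous, it tends to $\min\{1,c\}$ as $s\to\infty$, and $d(s)\sim cs$ as $s\to0$. Hence $p\leq s\leq(1+o(1))\eps/c$, and \eqref{eq.hfinite} or \eqref{eq.hinfinite} proves 2).
\end{proof}

For the counterpart of Theorem~\ref{thm.upperlag}, delay and burst occur on the same trajectory.

\begin{theorem} \label{thm.lowerlag}
Let $C\lambda>1$ and $L<\infty$, and let $\Sigma$ be UCC with respect to a $\sigma$-based cost. If all optimal trajectories with $\sigma(x_0)\leq1$ satisfy \eqref{eq.lag} for some fixed $A>0$ and $h$, then $A\geq A_\ast$.
\end{theorem}
\begin{proof}
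Let $\Phi=-\ln G$, which is increasing, and let $z=\liminf_{t\to\infty}\Phi(t)/\sqrt t\geq0$. Take $(\tau_n)$ as in Lemma~\ref{lem.slow} with $\tau_0=0$. By Lemma~\ref{lem.trap}, $\delta_n\leq A\sqrt n+h$, so $\tau_n\sim n$. From \eqref{eq.G} and \eqref{eq.slow} with $\alpha=0$ we get
\begin{equation*}
\theta_\ast\delta_n\geq\Phi(\tau_n-c-1)-O(1).
\end{equation*}
Consequently $z\leq\theta_\ast A$ and $\delta_n\geq(z/\theta_\ast-o(1))\sqrt n$.

Fix $D>A-z/\theta_\ast$ and let $N=\lceil D\sqrt n/(1+b)\rceil$. For large $n$,
\begin{equation*}
\delta_n+(1+b)N>A\sqrt{n+N}+h.
\end{equation*}
Then the sequence \eqref{eq.burst} violates \eqref{eq.lag} at time $n+N$ and is not a trap. For large $t$, apply Lemma~\ref{lem.burst} with the largest $n$ such that $\tau_n+1\leq t$. Since $\tau_n>t-2$, we obtain
\begin{equation*}
\Phi(t)\geq\Phi\Big(t-\Big(\frac{bD}{1+b}+o(1)\Big)\sqrt t\Big)+\ln(1+b).
\end{equation*}
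Thus $\Phi$ gains at least $\ln(1+b)$ each time $\sqrt t$ increases by $bD/(2(1+b))+o(1)$. Iterating gives $z\geq2\kappa/D$, and in particular $z>0$. Letting $D$ decrease to $A-z/\theta_\ast$, we conclude
\begin{equation*}
A\geq\frac z{\theta_\ast}+\frac{2\kappa}z\geq\sqrt{8\kappa/\theta_\ast}=A_\ast.
\end{equation*}
\end{proof}

Since $\Sigma\in\cS$ and every design is $\sigma$-based, the four theorems combine as follows.

\begin{corollary} \label{cor.main}
If $C\lambda\geq1$, then $h_\ast(\eps)\sim K_\eps/p_\eps$ as $\eps\to0$. In particular, no design then guarantees $\sigma(x_n)\leq M\lambda^n\sigma(x_0)$ for any $M$. If $C\lambda>1$ and $L<\infty$, then $A_\ast$ is the infimum of all $A$ for which some design guarantees \eqref{eq.lag} with some $h$.
\end{corollary}

Power costs are asymptotically worse in every regime. For $C\lambda>1$ this follows from Theorem~\ref{thm.lower} and $1/\theta_\ast<c$. For $C\lambda\leq1$ even the order of $h$ is larger.

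\begin{example}
Let $\lambda=1/2$, $C=4$ and $L=2$. Then $\theta_\ast=\ln2$, $\kappa=2\ln2$ and $A_\ast=4$. Every system in $\cS$ can be steered along $4\cdot2^{-n}$. To make the optimal trajectories decay like $2^{-(1-\eps)n}$, one has to accept the overshoot $4^{(1+o(1))/\eps}$, and with power costs more than $6.8^{1/\eps}$ for small $\eps$. The threshold for uniform decay from the unit ball is $2^{-n+4\sqrt n}$.
\end{example}

The system $\Sigma$ is only continuous. In the case $C\lambda>1$, $L<\infty$, requiring Lipschitz dynamics does not change the worst-case constants.

\begin{proposition}
Let $C\lambda>1$, $L<\infty$ and $\xi\in(0,1)$. There is a system in $\cS$ on $\R^3$ with globally Lipschitz, positively homogeneous dynamics for which Theorem~\ref{thm.lower}, item 1), and Theorem~\ref{thm.lowerlag} hold with the lower bounds multiplied by $\xi$.
\end{proposition}
\begin{proof}
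Choose $\Delta\in(0,c-1)$ with $b/\Delta\in\Z$, and let $I=\Delta\Z\cap[-b,1+\Delta]$. In Example~\ref{ex.system}, replace $\Gamma$ by a finite set $\{0,\ldots,K-1\}$ and let $\mu$ map it onto $\{0\}\cup\{\lambda^d/L\mid d\in I\}$. Identify $\omega\in\Omega$ with the point of angle $\sum_k2\omega_k(2K)^{-k-1}$. If two sequences first differ at index $k$, their angles differ by between $(2K)^{-k-1}$ and $(2K)^{-k}$. So $\omega\mapsto\mu(\omega_0)S\omega$ is Lipschitz, and we can take a Lipschitz extension $F_0$. Then
\begin{equation*}
y_+=L\min\{\|y\|,\max\{0,2\|y\|-|u|\}\}\,F_0(y/\|y\|)
\end{equation*}
is globally Lipschitz and positively homogeneous in $(x,u)$, and so is $w_+$. Lemma~\ref{lem.trap} remains true for traps with increments in $I$.

Let $(t_k)$ be a trap for the parameter $c-\Delta$ with increments in $[-b,1]$. Round each $t_k$ up to $t_k'\in\Delta\Z$. The increments of $(t_k')$ lie in $I$, and
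\begin{equation*}
\sum_{k>n}Q(t_k')\leq\sum_{k>n}Q(t_k)<E(t_n+\Delta)\leq E(t_n').
\end{equation*}
So $(t_k')$ is a trap for $c$ and obeys the assumed decay estimate. Hence $(t_k)$ obeys it with $h+\Delta$ in place of $h$. For $L<\infty$, the proofs of Theorems~\ref{thm.lower} and~\ref{thm.lowerlag} use only traps with increments in $[-b,1]$, so they apply with $c-\Delta$ and $h+\Delta$. By the continuity in Remark~\ref{rem.theta}, the claim follows for small $\Delta$.
\end{proof}

\begin{remark}
The lower bounds also limit quantitative versions of the converse result \cite[Theorem~3]{FT22}. Restrict $\Sigma$ to the input $u=0$ and to the states on the zero-input trajectories constructed in Lemma~\ref{lem.trap}. This set is invariant. By \eqref{eq.trap}, the restricted system is UCC with the bound $\bar\alpha(s)=q(s)+\sum_{j\geq1}q(C\lambda^js)$ that \eqref{eq.ctrl} supplies. It has only one trajectory from each state, so any controllability estimate inferred from $q$ and $\bar\alpha$ alone must hold for all traps. It is therefore subject to the bounds of Theorems~\ref{thm.lower} and~\ref{thm.lowerlag}.
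\end{remark}

\begin{remark} \label{rem.scope}
\emph{1)} Time invariance matters. With the exponential weights of Anderson and Moore \cite{AM69}, a minimizer of $\sum_n\lambda^{-vn}\sigma(x_n)$ satisfies \eqref{eq.intro} with $M=C/(1-\lambda^\eps)=O(1/\eps)$, by comparison with \eqref{eq.ctrl}.

\emph{2)} Costs that use more information on the state than $\sigma$ can also avoid the loss. For $\Sigma$, the control Lyapunov function $\ell(x,u)=\max\{C\|y\|,|w|\}$ gives $V\leq\ell/(1-\lambda)$, so optimal trajectories decay at rate $\lambda$. This cost cannot be formed from $\sigma$, $\rho$ and the controllability data.
\end{remark}

\section{CONCLUSION} \label{sec.conclusion}
We have quantified what is lost when an exponential controllability estimate is converted into a stage cost built from the state and input measures. For $C\lambda<1$, every rate slower than $\lambda$ is available with a fixed overshoot. For $C\lambda\geq1$, no such cost retains the original estimate up to a constant, and staircases aligned with the target decay give the asymptotically best compromise.

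We have not decided whether $A=A_\ast$ itself is achievable, and we have not treated growth bounds $L<C\lambda$ or non-exponential controllability estimates. Since staircases are far from convex, it would also be useful to know the best trade-off among convex stage costs.

\end{document}
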